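# Active Agents with Delayed Coupling: Short Proofs of the Stability Theorems, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a formation of inertial agents with delayed feedback is decided by a family of scalar characteristic equations, one for each eigenvalue of the Laplacian matrix. Wang, Amann, Cao, Kurths, and Yanchuk described the bifurcation curve and the stability region of this family for large delays. Their setting is instantaneous local feedback with positive gains and purely delayed coupling with nonzero position gain. We derive all four parts of their theorem from one polar representation of the curve. One part needs a correction: the angle at each fixed self-intersection differs from $\pi$ by $\mathcal O(\tau^{-2})$, and the stated term of order $\tau^{-1}$ does not occur. In the same setting, the stability region is star-shaped above an explicit delay threshold and approaches a disk at the rate $\mathcal O(\tau^{-2})$. We also give a short proof of their classification of uncoupled agents, in which we restore an omitted boundary case. Only Taylor's formula and textbook complex analysis are used.

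## 1. Introduction

Groups of robots, vehicles, or animals keep a formation by reacting to each other's positions and velocities. This information arrives late, so linear models of such groups are Delay Differential Equations (DDEs). The Master Stability Function (MSF) [6] separates the agent dynamics from the network: a formation is stable when all Laplacian eigenvalues lie in a certain region of the complex plane.

Flunkert, Yanchuk, Dahms, and Schöll [2] found that such regions become circular for large coupling delays. For equilibria and invertible coupling matrices, Maia, Macau, Pereira, and Yanchuk [3] obtained the limiting radius from the spectral theory of DDEs with large delay. For a fixed delay, the classical tool is the D-partition [4], which cuts the parameter plane along the curve of purely imaginary roots. Zhou, Yang, Qian, and Lin [10] developed it for complex network eigenvalues. For the dependence on the delay, Cooke and Grossman [1] analyzed stability switches of second-order equations, and general delay-independent classifications are given in [8, 9].

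Wang, Amann, Cao, Kurths, and Yanchuk [7] state two theorems for agents that follow a virtual leader. Our main subject is their large-delay theorem [7, Theorem 5.2]. Its proof combines an eigenvector perturbation with a solvability condition, an asymptotic solution of a trigonometric equation, and a separate expansion of the tangent vector. The other theorem [7, Theorem 4.1] classifies uncoupled agents through a case analysis of a discriminant and the criteria of [9].

In this paper, we replace the three asymptotic calculations by one formula for the modulus and the phase of the bifurcation curve. The phase is monotone, and this also determines the stability region. The link between the phase and the direction in which roots cross the imaginary axis is taken from [10, Theorem 3.9], the work closest to our argument. We prove the case that we need directly, without counting roots or approximating the spectrum. For uncoupled agents, we complete a square and apply the argument principle once.

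Neither theorem holds exactly as printed, so we prove them with the following changes.

- In the large-delay theorem, parts (i), (ii), and (iv) are proved in full. The angle formula in part (iii) is false whenever its $1/\tau$ term is nonzero. We prove the correct expansion to one further order.
- In the classification, two of the "only if" statements fail on a part of the hyperplane $k_0=k_0^\tau$. We determine this part exactly.

Remarks 4.2 and 5.3 give counterexamples to the printed statements.

Section 2 recalls the model, and Section 3 fixes the terminology. Section 4 treats uncoupled agents. Section 5 contains the main proof and does not depend on Section 4. Section 6 concludes.

## 2. The linear model

In the model of [7], the deviation $\mathbf e(t)\in\mathbb R^{3N}$ of $N$ agents from their target positions satisfies

$$
\begin{aligned}
\ddot{\mathbf e}(t)={}&-k_0\mathbf e(t)-h_0\dot{\mathbf e}(t)-k_0^\tau\mathbf e(t-\tau)-h_0^\tau\dot{\mathbf e}(t-\tau)\\
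&-(\mathbf L\otimes I_3)\big[k\mathbf e(t)+h\dot{\mathbf e}(t)+k^\tau\mathbf e(t-\tau)+h^\tau\dot{\mathbf e}(t-\tau)\big].
\end{aligned}
$$

Here $\mathbf L$ is the Laplacian matrix, and the eight gains are real constants. The superscript $\tau$ is only a label: no gain depends on the delay. Put

$$
f(\mu)=\mu^2+h_0\mu+k_0,\qquad g(\mu)=h_0^\tau\mu+k_0^\tau .
$$

Bringing $\mathbf L$ to triangular form factorizes the characteristic determinant. Each eigenvalue $z$ of $\mathbf L$ contributes the equation

$$
f(\mu)+g(\mu)e^{-\mu\tau}+z\big[k+h\mu+(k^\tau+h^\tau\mu)e^{-\mu\tau}\big]=0. \tag{2.1}
$$

We write $\mathbb C_+=\{\Re\mu>0\}$. Both zeros of $f$ have negative real parts exactly when $k_0>0$ and $h_0>0$.

## 3. Preliminaries

### 3.1. Master stability function

The MSF $\Lambda(z)$ is the largest real part of a root of (2.1). Its **stability region** is

$$
\mathcal S_\tau=\{z\in\mathbb C:\Lambda(z)<0\}=\{z\in\mathbb C:\text{(2.1) has no root in }\overline{\mathbb C}_+\}.
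$$

### 3.2. Delay-independent classes

For $\mathbf L=0$, equation (2.1) becomes

$$
f(\mu)+g(\mu)e^{-\mu\tau}=0. \tag{3.1}
$$

The system is **absolutely stable** if, for every $\tau\ge0$, all roots have negative real parts. It is of **class U** if, for every $\tau>0$, there is a root in $\mathbb C_+$ and none on the imaginary axis.

The other classes count the crossings of the asymptotic continuous spectrum $\gamma(\omega)=\ln|g(i\omega)/f(i\omega)|$ through zero. As in [7], they are counted with the polynomial

$$
F(\omega)=|f(i\omega)|^2-|g(i\omega)|^2=\omega^4+\big(h_0^2-2k_0-(h_0^\tau)^2\big)\omega^2+k_0^2-(k_0^\tau)^2, \tag{3.2}
$$

which already appears in [1]. The system is of **class I** if $F$ has exactly two real zeros, both simple. It is of **class II** if $F$ has four distinct real zeros.

## 4. Uncoupled agents

Let $p_0=(k_0,h_0,k_0^\tau,h_0^\tau)$ and

$$
D=k_0^2-(k_0^\tau)^2,\qquad H=2k_0+(h_0^\tau)^2-2\sqrt D,\qquad K=\Big(\frac{h_0^\tau}{2}\Big)^2+\Big(\frac{k_0^\tau}{h_0^\tau}\Big)^2 .
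$$

Here $H$ is defined for $D\ge0$, and $K=\infty$ if $h_0^\tau=0$. Note that $H\ge0$ when $k_0>|k_0^\tau|$.

In [7], $H$ is denoted by $(h_0^-)^2$. Since it can be negative, we write the conditions $|h_0|\lessgtr|h_0^-|$ as $h_0^2\lessgtr H$, which is the form in which they are derived there. The parameter sets of [7] are then

$$
\begin{aligned}
S_0&=\{k_0>|k_0^\tau|,\ h_0>\sqrt H\},\\
S_I&=\{|k_0|<|k_0^\tau|\},\\
S_{II}&=\{k_0>|k_0^\tau|,\ h_0^2<H\}\cup\{-K\le k_0<-|k_0^\tau|,\ h_0^2<H\},\\
S_U&=\{k_0<-K\}\cup\{-K\le k_0<-|k_0^\tau|,\ h_0^2>H\}\cup\{k_0>|k_0^\tau|,\ h_0<-\sqrt H\}.
\end{aligned}
$$

We also need the boundary sets

$$
E=\{k_0=k_0^\tau\ne0,\ h_0^2\ge H\},\qquad E_+=E\cap\{k_0>0,\ h_0>0\}.
$$

**Theorem 4.1.** *The uncoupled system is*

(i) *absolutely stable if and only if $p_0\in S_0\cup E_+$;*

(ii) *of class I if and only if $p_0\in S_I$;*

(iii) *of class II if and only if $p_0\in S_{II}$;*

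(iv) *of class U if and only if $p_0\in S_U\cup(E\setminus E_+)$.*

*Proof.* The inequality $k_0<-K$ rearranges to $(2k_0+(h_0^\tau)^2)^2<4D$, so it implies $D>0$ and $H<0$. With $Q=\{D>0,\ h_0^2>H\}$, the four sets are therefore

$$
S_I=\{D<0\},\quad S_{II}=\{D>0,\ h_0^2<H\},\quad S_0=Q\cap\{k_0,h_0>0\},\quad S_U=Q\setminus S_0 .
$$

If $D<0$, then $F$, as a quadratic in $\omega^2$, has one positive and one negative root. This gives class I. If $D\ge0$, we complete the square:

$$
F(\omega)=(\omega^2-\sqrt D)^2+(h_0^2-H)\,\omega^2. \tag{4.1}
$$

For $D=0$, the origin is a multiple zero, which excludes classes I and II. For $D>0$, the zeros solve $(\omega-\sqrt D/\omega)^2=H-h_0^2$, and $\omega\mapsto\omega-\sqrt D/\omega$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Hence $F$ has two simple positive zeros if $h_0^2<H$, one double positive zero if $h_0^2=H$, and none if $h_0^2>H$. Since $F$ is even, (ii) and (iii) follow.

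Suppose that (3.1) has no root on the imaginary axis for any $\tau>0$, as absolute stability and class U both require. Taking $\mu=0$ gives $k_0+k_0^\tau\ne0$. Moreover, $F$ has no zero $\omega>0$, since otherwise $i\omega$ would solve (3.1) for a suitable $\tau>0$. By the count above and (4.1), $p_0\in Q\cup E$.

Conversely, let $p_0\in Q\cup E$ and $\tau\ge0$, and put $w=ge^{-\mu\tau}/f$. By (4.1), $|g|<|f|$ on the imaginary axis, except that $g(0)=f(0)\ne0$ when $p_0\in E$. Also, $w\to0$ as $\mu\to\infty$ in $\overline{\mathbb C}_+$. Thus $f\neq0$ and $\Re(1+w)>0$ on the boundary of every large right half-disk. So (3.1), which reads $f\cdot(1+w)=0$, has no imaginary root, and by the argument principle it has as many roots in $\mathbb C_+$ as $f$. This number is zero exactly when $k_0,h_0>0$, which gives (i) and (iv). ∎

**Remark 4.2.** The set $E$ is missing from [7, Theorem 4.1]. For example, $p_0=(1,2,1,0)\notin S_0$ gives the equation $(\mu+1)^2+e^{-\mu\tau}=0$. It is absolutely stable, because $\mu=0$ is not a root and $|\mu+1|^2>1\ge|e^{-\mu\tau}|$ elsewhere in $\overline{\mathbb C}_+$. The special role of the zero frequency is well known; see [5, Section 2.3].

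## 5. Coupled agents

### 5.1. The bifurcation curve and the stability region

We now make the assumptions of [7, Theorem 5.2]:

$$
k=h=k_0^\tau=h_0^\tau=0,\qquad k_0>0,\quad h_0>0,\quad k^\tau\ne0. \tag{5.1}
$$

The first group of conditions is written $M^\tau=P=0$ in [7]. Solving (2.1) for $z$ gives $z=\lambda(\mu)$, where

$$
\lambda(\mu)=\lambda_0e^{\mu\tau}G(\mu),\qquad G(\mu)=\frac{1+a\mu+b\mu^2}{1+\eta\mu}, \tag{5.2}
$$

with $\lambda_0=-k_0/k^\tau$, $a=h_0/k_0>0$, $b=1/k_0>0$, and $\eta=h^\tau/k^\tau$. We set

$$
c=\eta-a=\frac{h^\tau}{k^\tau}-\frac{h_0}{k_0},\qquad d=\frac{a^2-\eta^2}{2}-b,\qquad \tau_0=\max(\eta,0).
$$

The **bifurcation curve** is $\Gamma=\{\lambda(i\omega):\omega\in\mathbb R\}$. Let $\alpha(\omega)\in[0,\pi)$ be the slope angle of its tangent at the parameter $\omega$. When $\lambda(i\omega)=\lambda(-i\omega)$, the two branches through this point are mirror images in the real axis. As in [7], the angle between them is measured as $2\alpha(\omega)$.

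**Theorem 5.1.** *Assume (5.1) and $\tau>\tau_0$. Then the following statements hold, where the $\mathcal O$-terms refer to $\tau\to\infty$ with fixed gains.*

(i) *For every $T>0$, uniformly in $|\omega\tau|<T$,*

$$
\lambda(i\omega)=\lambda_0e^{i\omega\tau}+i\omega\frac{k_0}{k^\tau}\,c\,e^{i\omega\tau}+\mathcal O(\tau^{-2}).
$$

(ii) *The real solutions of $\lambda(i\omega)=\lambda(-i\omega)$ form an increasing sequence $(\omega_j)_{j\in\mathbb Z}$ with $\omega_0=0$. The points $\lambda(i\omega_j)$ are real, and for $j\neq0$ they are self-intersections of $\Gamma$. For each fixed $j$,*

$$
\omega_j=\frac{\pi j}{\tau-c}+\mathcal O(\tau^{-4})=\frac{\pi j}{\tau}\Big(1+\frac c\tau\Big)+\mathcal O(\tau^{-3}).
$$

(iii) *For each fixed $j$, the angle $\theta_j=2\alpha(\omega_j)$ satisfies*

$$
\theta_j=\pi-\frac{4\pi j\,d}{\tau^2}+\mathcal O(\tau^{-3}).
$$

(iv) *The stability region $\mathcal S_\tau$ equals the connected component of $\mathbb C\setminus\Gamma$ that contains the origin. It is star-shaped with respect to the origin.*

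*Proof.* The function $G$ has no zeros or poles on the imaginary axis, and $G(0)=1$. Hence $G(i\omega)=e^{\rho(\omega)+i\phi(\omega)}$, where $\rho$ and $\phi$ are real-analytic, vanish at $0$, and do not depend on $\tau$. This gives the polar representation

$$
\lambda(i\omega)=\lambda_0\,e^{\rho(\omega)+i\Phi(\omega)},\qquad \Phi(\omega)=\tau\omega+\phi(\omega). \tag{5.3}
$$

Since $G$ has real coefficients, $\rho$ is even and $\phi$ is odd. From $\log G(\mu)=-c\mu-d\mu^2+\mathcal O(\mu^3)$ we obtain, as $\omega\to0$,

$$
\rho(\omega)=d\,\omega^2+\mathcal O(\omega^4),\qquad \phi(\omega)=-c\,\omega+\mathcal O(\omega^3). \tag{5.4}
$$

Differentiating the arguments of the factors in (5.2) shows that, for all real $\omega$,

$$
\Phi'(\omega)=\tau+\frac{a(1+b\omega^2)}{(1-b\omega^2)^2+a^2\omega^2}-\frac{\eta}{1+\eta^2\omega^2}>\tau-\tau_0>0. \tag{5.5}
$$

(i) Insert $G(i\omega)=1-ic\omega+\mathcal O(\omega^2)$ into (5.2) and use $|\omega|<T/\tau$.

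(ii) By (5.3), $\lambda(i\omega)=\lambda(-i\omega)$ holds exactly when $\Phi(\omega)\in\pi\mathbb Z$, and this value of $\lambda$ is real. By (5.5), the equation $\Phi(\omega)=\pi j$ has a unique solution $\omega_j$, which increases with $j$ and satisfies $|\omega_j|\le\pi|j|/(\tau-\tau_0)$. Now (5.4) gives $\pi j=(\tau-c)\omega_j+\mathcal O(\tau^{-3})$, as required.

(iii) By (5.3), the tangent vector is $\lambda(i\omega)\big(\rho'(\omega)+i\Phi'(\omega)\big)$. At $\omega_j$ the first factor is real and nonzero, so it does not affect the slope. Therefore

$$
\theta_j=\pi-2\arctan\frac{\rho'(\omega_j)}{\Phi'(\omega_j)}. \tag{5.6}
$$

The claim follows from $\rho'(\omega_j)=2\pi jd/\tau+\mathcal O(\tau^{-2})$ and $\Phi'(\omega_j)=\tau+\mathcal O(1)$.

(iv) Since $f$ has no zero in $\overline{\mathbb C}_+$, we have $0\in\mathcal S_\tau$, and a point $\mu\in\overline{\mathbb C}_+$ solves (2.1) exactly when $\lambda(\mu)=z$. Thus the complement of $\mathcal S_\tau$ is $W=\Gamma\cup V$, where $V$ is the set of finite values of $\lambda$ on $\mathbb C_+$. The set $V$ is open by the open mapping theorem. The set $W$ is closed, because $|\lambda(\mu)|\ge|\lambda_0G(\mu)|\to\infty$ as $\mu\to\infty$ in $\overline{\mathbb C}_+$.

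We claim that every $z\in W$ satisfies $sz\in W$ for all $s>1$ close to $1$. For $z\in V$, this holds because $V$ is open. For $z=\lambda(i\omega)$, the number

$$
\frac{\lambda'(i\omega)}{\lambda(i\omega)}=\Phi'(\omega)-i\rho'(\omega)
$$

has positive real part by (5.5). So $\lambda(\mu)=sz$ has a local solution $\mu(s)$ with $\mu(1)=i\omega$, and $\mu'(1)$ is the reciprocal of this number. Hence $\mu(s)\in\mathbb C_+$ for $s>1$ close to $1$, which proves the claim.

Now let $z\in\mathcal S_\tau$. If the segment $[0,z]$ met the closed set $W$, its last point in $W$ would differ from $0$ and $z$, and would contradict the claim. Hence $\mathcal S_\tau$ is star-shaped, and in particular connected. Finally, $\mathcal S_\tau=(\mathbb C\setminus\Gamma)\setminus V$ is both open and closed in $\mathbb C\setminus\Gamma$, so it is a component. ∎

The circular limit now follows from the same polar representation.

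**Corollary 5.2.** *Assume (5.1), and let $r=|\lambda_0|\min_{\omega\in\mathbb R}|G(i\omega)|>0$. There is a constant $C$, depending only on the gains, such that for all sufficiently large $\tau$,*

$$
\{|z|<r\}\subset\mathcal S_\tau\subset\{|z|<r+C\tau^{-2}\}.
$$

*Proof.* The disk $\{|z|<r\}$ contains $0$ and misses $\Gamma$, so it lies in $\mathcal S_\tau$ by Theorem 5.1(iv).

Since $\rho\to\infty$ as $|\omega|\to\infty$, it attains its minimum at some $\omega_*$. On the interval $|\omega-\omega_*|\le\pi/(\tau-\tau_0)$, the phase $\Phi$ increases by at least $2\pi$, so the corresponding arc of $\Gamma$ meets every ray from the origin. On this arc, $|\lambda(i\omega)|=r+\mathcal O(\tau^{-2})$ because $\rho'(\omega_*)=0$. As $\mathcal S_\tau$ is star-shaped and misses $\Gamma$, it contains no point of a ray at or beyond such an intersection. ∎

### 5.2. Remarks and examples

**Remark 5.3 (the angle).** Part (iii) of [7, Theorem 5.2] asserts that

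$$
\theta_j=\pi+\frac{2\pi jc}{\tau}+\mathcal O(\tau^{-2}). \tag{5.7}
$$

By Theorem 5.1(iii), this is true if and only if $jc=0$. Another convention for the angle would not help, since the two tangent directions agree up to $\mathcal O(\tau^{-2})$.

For a direct check, take $k_0=1$, $h_0=2$, $k^\tau=-1$, and $h^\tau=0$. Then $\lambda(i\omega)=(1+i\omega)^2e^{i\omega\tau}$ and $\tau\omega_1+2\arctan\omega_1=\pi$, so $0<\omega_1<\pi/\tau$. Formula (5.6) gives

$$
0<\pi-\theta_1=2\arctan\frac{2\omega_1}{2+\tau(1+\omega_1^2)}<\frac{4\pi}{\tau^2},
$$

whereas (5.7) would give $\pi-\theta_1=4\pi/\tau+\mathcal O(\tau^{-2})$.

The extra term arises because the computation of the tangent in [7] replaces $e^{i\omega_j\tau}$ by $(-1)^j$, which discards a rotation by $\pi jc/\tau+\mathcal O(\tau^{-2})$. Indeed, (5.3) gives $\alpha\equiv\pi/2+\Phi-\arctan(\rho'/\Phi')$ modulo $\pi$, and hence

$$
2\alpha(\mp\pi j/\tau)=\pi\pm\frac{2\pi jc}{\tau}+\mathcal O(\tau^{-2}).
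$$

So, up to the sign of its $1/\tau$ term, (5.7) describes the tangents at the approximate frequencies $\pm\pi j/\tau$ rather than at $\pm\omega_j$.

**Remark 5.4 (the region).** The argument for part (iv) in [7] shows that the origin is stable and is encircled by $\Gamma$. This alone does not exclude further stable components; the monotonicity (5.5) does. The conclusion of [7] also follows if only the arc $|\omega\tau|<T$ is drawn, since $\mathcal S_\tau$ is connected and avoids that arc.

**Remark 5.5 (the radius).** The limiting radius $r$ has the same form as in [3], where the coupling matrix is invertible; here it has rank one. It can be smaller than the radius $|\lambda_0|$ suggested by part (i). The identity

$$
|G(i\omega)|^2=1+\frac{\omega^2(2d+b^2\omega^2)}{1+\eta^2\omega^2}
$$

shows that $r=|\lambda_0|$ if and only if $d\ge0$. For example, $k_0=h_0=k^\tau=1$ and $h^\tau=0$ give $|\lambda_0|=1$ but $r=\sqrt3/2$.

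## 6. Conclusions

Under assumptions (5.1), the delay enters the bifurcation curve only through the term $\tau\omega$ in its phase. The self-intersections on the real axis and their angles can be read off from the polar form. For $\tau>\tau_0$ the phase is monotone, which makes the stability region star-shaped and yields its convergence to a disk. For uncoupled agents, the identity (4.1) and the argument principle give the whole classification, including the boundary set $E$.

When the coupling also has an instantaneous part, or the local feedback has a delayed part, the factorization (5.2) is lost in general. The argument of Section 5 does not cover those cases.
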